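# Certifying Mean-Square Stability of Networked Control Systems from Fewer Samples than States: A Fourth-Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop closed over a lossy network can look calm for a long time and still have unbounded variance. We ask how long one state trajectory must be to certify mean-square stability of $x_{t+1}=A_tx_t+w_t$ in dimension $n$. The matrices $A_t$ are i.i.d. and unobserved, and only a bound on their norm is known. The noise is isotropic Gaussian with known variance. The worst-case answer depends on the tail index $\kappa>2$ of the gain of the loops to be certified. If $\kappa<4$, order $n$ samples are necessary and $O(n\log^2n)$ suffice. If $\kappa>4$, then $\tilde O(n^{2\kappa/(3\kappa-4)})$ samples suffice, too few to identify even one mode. If unstable loops are also known to grow in mean square or contract in mean on a given time scale, the optimal number for $\kappa>4$ is $n^{\kappa/(2\kappa-4)}$, up to logarithms. For $\kappa>4$, the same order is optimal up to constants for certifying the classical stabilizability condition from closed-loop data with observed packet drops.

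## I. Introduction

Data-driven analysis seeks to verify properties of a system without first building a model. For networked control systems (NCSs), the basic property is mean-square stability. It is hard to verify because it can be destroyed by rare bursts of packet drops that amplify a single unknown direction.

Gatsis and Pappas [2] tested it from channel samples when the plant is known. Xu, Guo and Ferrari-Trecate [1] let both the plant and the channel be unknown. They test a necessary condition for stabilizability through the spectral radius of a least-squares estimate, which requires more samples than states. They leave open how to avoid reconstructing the system matrices.

For noise-free time-invariant systems, data certify stability only if they identify the system [4]. Identification methods for Markov jump systems with observed modes [5], and for systems with multiplicative noise [6], need at least $n$ samples. The certificates of [7], [8] concern stability under arbitrary switching, which fails whenever a packet drop exposes an unstable plant. Sublinear sample sizes are known for stabilizing time-invariant systems with few unstable modes, under spectral assumptions [9]. We know of no such result for mean-square stability when only the states of an unknown loop are observed.

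We show that mean-square stability can be certified without identification, and we determine when this saves samples. We assume i.i.d. modes with a known norm bound and isotropic Gaussian noise of known level. Let $\kappa$ be the tail index of the gain of the stable loops that a test must accept. Up to logarithms, our bounds on the trajectory length are as follows.

| | $2<\kappa\le4$ | $\kappa>4$ |
|---|---|---|
| Necessary | $n$ | $n^{\kappa/(2\kappa-4)}$ |
| Sufficient, given a time scale as in (5) | $n$ | $n^{\kappa/(2\kappa-4)}$ |
| Sufficient, without it | $n$ | $n^{2\kappa/(3\kappa-4)}$ |

Both exponents in the last column are below one. Thus stability is decided by second moments, while the possibility of certifying it with polynomially fewer samples than states is decided by fourth moments. The upper bounds allow infinitely many unobserved modes. The lower bound already holds for two modes, a known channel and observed drops.

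Several ideas come from earlier work. Power-law tails of random linear recursions go back to Kesten [10] and Goldie [11]. Our Lemma 2 is a one-sided, finite-time and dimension-free counterpart, based on the martingale argument familiar from that theory. Inner products between different samples are a standard device in high-dimensional testing [12]. Lemma 7 uses the conditional second-moment method for spiked models [13].

Section II formulates the problem. Section III gives the stability tests and the lower bound. Section IV returns to the stabilizability test of [1]. Section V works out an example, and Section VI concludes.

**Notation:** $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\kappa,K,R,L,\delta,q$ introduced below. Sample-size bounds are stated for $n$ larger than such a constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log n$.

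## II. Problem Formulation

Consider the loop
$$x_{t+1}=A_tx_t+w_t,\qquad x_0=0,\tag{1}$$
where $x_t\in\mathbb R^n$ and the $w_t\sim\mathcal N(0,\sigma_w^2I)$ are independent. We assume that $\sigma_w$ is known and scale it to one. The modes $A_t$ are i.i.d. and independent of the noise. Their law is unknown, except that $\|A_t\|\le R$ for a known $R\ge1$. Some such bound is needed, since an arbitrarily rare mode with a large enough gain destabilizes the loop.

Let $\varrho$ be the spectral radius of the map $X\mapsto\mathbb E[A_tXA_t^\top]$ on symmetric matrices. The loop is mean-square stable if and only if $\varrho<1$ [14].

The main example is a plant whose input is lost when a packet is dropped:
$$x_{t+1}=Ax_t+\gamma_tBu_t+w_t.\tag{2}$$
Here the $\gamma_t$ are i.i.d. Bernoulli variables with mean $q\in(0,1)$, independent of the noise. Feedback $u_t=Fx_t$ turns (2) into (1). Stabilization requires [3]
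$$(1-q)\rho(A)^2<1.\tag{3}$$
When $A+BF=0$, we speak of a *reset loop*. This is the model of [2], and it has $\varrho=(1-q)\rho(A)^2$.

Put $\Psi_0=I$ and $\Psi_k=A_1\cdots A_k$, and call $W=\sum_{k\ge0}\|\Psi_k\|$ the *gain* of the loop. For $\kappa>2$ and $K\ge1$, let $\mathcal S_\kappa(K)$ be the set of loops with
$$\Pr(W>b)\le(K/b)^\kappa\qquad\text{for all }b>0.\tag{4}$$
These loops are mean-square stable, because $\mathbb EW^2<\infty$.

Let $\mathcal U$ be the set of all loops with $\varrho\ge1$. For an integer $L\ge1$, let $\mathcal U_L\subset\mathcal U$ consist of those with
$$\varrho\ge1+1/L\qquad\text{or}\qquad\mathbb E\|\Psi_L\|\le1/2.\tag{5}$$
The second case covers loops that settle on average but have unbounded variance.

A test maps $x_1,\dots,x_T$ to "stable" or "undetermined". Fix $\delta\in(0,1/4]$. A test is *valid* on a set $\mathcal V\subset\mathcal U$ if it returns "stable" with probability at most $\delta$ for every loop in $\mathcal V$. Let $T^*(\mathcal V)$ be the smallest $T$ for which some valid test returns "stable" with probability at least $1-\delta$ for every loop in $\mathcal S_\kappa(K)$. We study how $T^*$ grows with $n$.

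## III. Finite-Sample-Based Mean-Square Stability Tests

We first give two algorithms and prove their validity. We then bound the number of samples they need, and finally prove a lower bound for all tests.

### A. Data-Dependent Certificates

Let $T=3N$. For $1\le m\le N$, let $\mathcal Z_m$ be the set of signed averages $\frac1m\sum_{s\in\mathcal I}\pm x_s$ over sets $\mathcal I\subset\{1,\dots,N\}$ of size $m$. Define
$$S_m=\max_{z\in\mathcal Z_m}\Big(m\text{-th largest of }|z^\top x_t|,\ \ 2N<t\le3N\Big).$$
In particular, $S_1$ is the largest absolute inner product between an early state and a late state.

---
**Algorithm 1** Inner-Product Test

**Require:** $x_1,\dots,x_{3N}$, $R$, $\delta$, and in version (a) also $L$

1. Version (a): set $\Lambda=L\lceil\log_2(2N)\rceil+1$, $\ \theta=N/(8R^2\Lambda\log(2/\delta))$ and $m=1$.
   Version (b): set $\theta=\sqrt{N/(192R^2\log(4/\delta))}$ and $m=\lceil N/(32R^2\theta)\rceil$.
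2. Return "stable" if $\theta\ge1$ and $S_m<\theta/4$. Otherwise return "undetermined".
---
**Algorithm 2** Trimmed Covariance Test

**Require:** $x_1,\dots,x_N$, $R$, $\delta$, and an integer $J\ge2$ with $N\ge192R^24^J\log(2J/\delta)$

1. Discard the $\lfloor N/(64R^22^J)\rfloor$ states of largest norm.
2. Let $\hat\Gamma$ be the sum of $x_tx_t^\top$ over the remaining states.
3. Return "stable" if $\|\hat\Gamma\|<JN/(512R^2)$. Otherwise return "undetermined".
---

Algorithms 1(a) and 2 run in polynomial time. We do not know a fast implementation of Algorithm 1(b).

**Lemma 1** (Perron–Frobenius theorem for cones [15, Ch. 1]). *A linear map on symmetric matrices that preserves positive semidefiniteness has a nonzero positive semidefinite eigenvector whose eigenvalue is its spectral radius.*

Hence there are $X\succeq0$ and a unit vector $e$ such that
$$\mathbb E[A_tXA_t^\top]=\varrho X,\qquad ee^\top\preceq X\preceq I.\tag{6}$$
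Let $\mathcal F_s$ be generated by $(A_i,w_i)_{i<s}$. The next lemma shows that an unstable loop makes large excursions along every vector that $X$ detects.

**Lemma 2.** *Let $\theta\ge1$ and $\eta\in(0,1/2]$. Let $z$ be $\mathcal F_s$-measurable with $z^\top Xz\ge1$. Let $\mathcal E$ be the set of $t\in\{s+1,\dots,s+N\}$ with $|z^\top x_t|\ge\sqrt\theta/2$. Given $\mathcal F_s$, each of the following holds with probability at least $1-\eta$.*

*(a) For a loop in $\mathcal U_L$ and $N\ge8R^2\theta\Lambda\log(1/\eta)$, the set $\mathcal E$ is nonempty.*

*(b) For a loop in $\mathcal U$ and $N\ge192R^2\theta^2\log(2/\eta)$, we have $|\mathcal E|\ge N/(32R^2\theta)$.*

*Proof.* Condition on $\mathcal F_s$. Using an independent copy of the modes, put
$$z_k=\Psi_k^\top z,\qquad Y_k=z_k^\top Xz_k,\qquad\tau=\min\Big\{k\ge0:\sum_{i\le k}\|z_i\|^2\ge\theta\Big\}.$$
Let $t-\ell\ge s$. Given $\mathcal F_{t-\ell}$ and all modes, $z^\top x_t$ is Gaussian. Its variance is distributed as $\sum_{k<\ell}\|z_k\|^2$. A Gaussian variable with any mean exceeds half its standard deviation in modulus with probability at least $1/2$. Therefore
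$$\Pr(t\in\mathcal E\mid\mathcal F_{t-\ell})\ge\tfrac12\Pr(\tau<\ell).\tag{7}$$

If $\|z\|^2\ge\theta$, then $\tau=0$ and the bounds (9) and (10) below are trivial. Otherwise $Y_\tau\le R^2\|z_{\tau-1}\|^2\le R^2\theta$ whenever $\tau$ is finite. By (6), $\varrho^{-k}Y_k$ is a martingale, so $Y_k$ is a submartingale. Optional stopping gives, for every $k$,
$$1\le R^2\theta\Pr(\tau\le k)+\mathbb E\big[\|z_k\|^2\mathbf 1_{k<\tau}\big].\tag{8}$$

(a) We claim that some $\ell\ge1$ satisfies
$$\Pr(\tau<\ell)\ge\frac{\ell}{2R^2\theta\Lambda}.\tag{9}$$
Suppose first that $\mathbb E\|\Psi_L\|\le1/2$, and take $k=\Lambda-1$. Submultiplicativity gives $\mathbb E\|\Psi_k\|\le1/(2N)$. The last term of (8) is then at most $\sqrt\theta\,\|z\|/(2N)\le\theta/(2N)\le1/2$. So (9) holds with $\ell=\Lambda$.

Suppose instead that $\varrho\ge1+1/L$. Stop $\varrho^{-k}Y_k$ at $\min(k,\tau)$ and let $k\to\infty$. With $\pi_\ell=L^{-1}(1+1/L)^{-\ell}$, this gives
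$$\frac1{R^2\theta}\le\mathbb E(1+1/L)^{-\tau}=\sum_{\ell\ge1}\pi_\ell\Pr(\tau<\ell).$$
Since $\sum_\ell\ell\pi_\ell=L+1\le\Lambda$, inequality (9) cannot fail for every $\ell$.

By (9), $\ell\le2R^2\theta\Lambda\le N$. Apply (7) at the times $s+\ell,s+2\ell,\dots$, of which at least $N/(2\ell)$ are available. All of them miss $\mathcal E$ with probability at most $\exp(-N/(8R^2\theta\Lambda))\le\eta$.

(b) Let $\ell=\lceil2\theta\rceil\le3\theta$ and average (8) over $0\le k<\ell$. Since $\sum_{k<\tau}\|z_k\|^2\le\theta$, we obtain
$$\Pr(\tau<\ell)\ge1/(2R^2\theta).\tag{10}$$
Put $\pi=1/(4R^2\theta)$ and $N_0=\lfloor N/\ell\rfloor-1\ge N/(2\ell)$. For each $0\le i<\ell$, consider the progression $s+i+j\ell$, $1\le j\le N_0$. By (7) and (10), the number of its members in $\mathcal E$ stochastically dominates a binomial variable with parameters $N_0,\pi$.

By Chernoff's bound, this number is below $N_0\pi/2$ with probability at most $e^{-N_0\pi/8}\le\eta/2$. By Markov's inequality, with probability at least $1-\eta$ this happens for at most half of the progressions. Then $|\mathcal E|\ge\ell N_0\pi/4\ge N\pi/8$. ∎

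**Theorem 1.** *Algorithm 1(a) is valid on $\mathcal U_L$. Algorithms 1(b) and 2 are valid on all of $\mathcal U$.*

*Proof.* For Algorithm 1, we may assume $\theta\ge1$. We apply the matching part of Lemma 2 twice, with $\eta=\delta/2$.

First take $s=0$ and the vector $e$. This yields $m$ times $t\le N$ with $|e^\top x_t|\ge\sqrt\theta/2$. Average the first $m$ such states with the signs of $e^\top x_t$. The result is some $\bar z\in\mathcal Z_m$ with $e^\top\bar z\ge\sqrt\theta/2$.

By (6), the vector $z=2\bar z/\sqrt\theta$ satisfies $z^\top Xz\ge1$. Apply the lemma to it with $s=2N$. This yields $m$ late times with $|\bar z^\top x_t|\ge\theta/4$. Hence $S_m\ge\theta/4$ with probability at least $1-\delta$.

For Algorithm 2, apply Lemma 2(b) with $z=e$, $\eta=\delta/J$ and $\theta=2^j$, for $j=1,\dots,J$. With probability at least $1-\delta$, for every $j$ at least $N/(64R^22^j)$ retained states satisfy $(e^\top x_t)^2\ge2^j/4$. Every $y\ge0$ satisfies $y\ge\sum_{j=1}^J(2^j/8)\mathbf 1_{y\ge2^j/4}$. Summing over the retained states gives $e^\top\hat\Gamma e\ge JN/(512R^2)$. ∎

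### B. Sample Complexity Upper Bounds

Theorem 1 shows that loops in $\mathcal U_L$ produce an inner product of order $N/\log N$. We now show that loops in $\mathcal S_\kappa(K)$ produce none much larger than $\sqrt n\,N^{2/\kappa}$.

Write $\Phi_{t,k}=A_{t-1}\cdots A_{t-k}$, so that $x_t=\sum_{k<t}\Phi_{t,k}w_{t-1-k}$. Let $\tilde x_t$ keep only the terms with $k<H$. The variable $W_t=\sum_{k<t}\|\Phi_{t,k}\|$ obeys the tail bound (4).

Given the modes, the $\tilde x_t$ are jointly centered Gaussian, and $\tilde x_t$ has covariance at most $W_t^2I$. Vectors $\tilde x_t$ whose indices are at least $H$ apart are independent, with or without conditioning on the modes.

**Lemma 3.** *Consider a loop in $\mathcal S_\kappa(K)$ and let $N\ge\sqrt n$. There is an integer $H$ with $\log N\le H\le C\log N\le N$ such that, with probability at least $1-\delta/5$,*
$$\sum_{t\le3N}\|x_t-\tilde x_t\|^2\le1,\qquad\max_{s,t\le3N}|x_s^\top x_t-\tilde x_s^\top\tilde x_t|\le1.$$

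*Proof.* The sequence $b_k=\mathbb E\|\Psi_k\|^2$ is submultiplicative, and
$$\sum_kb_k\le\mathbb EW^2\le V:=K^2\kappa/(\kappa-2).$$
Thus $b_{k_0}\le1/2$ for some $1\le k_0\le2V$, and so $b_k\le Ce^{-ck}$. It follows that $\mathbb E\|x_t-\tilde x_t\|^2\le Cne^{-cH}$. Also $\mathbb E\|x_t\|^2$ and $\mathbb E\|\tilde x_t\|^2$ are at most $nV$. By Cauchy–Schwarz, both quantities in the lemma have mean at most $CnN^2e^{-cH}$. Since $n\le N^2$, Markov's inequality completes the proof. ∎

**Lemma 4.** *In the setting of Lemma 3, fix $m\le N$. With probability at least $1-\delta$,*
$$S_m\le C(\log N)^2\,(N/m)^{2/\kappa}\big(1+\sqrt{n/m}\big).$$

*Proof.* On the event of Lemma 3, replacing each $x_t$ by $\tilde x_t$ changes $S_m$ by at most one. We make this replacement. Let $b=K(20N/(\delta m))^{1/\kappa}$. By (4),
$$N\Pr(W_t>b)\le\frac{\delta m}{20},\qquad N\,\mathbb E[W_t^2\mathbf 1_{W_t>b}]\le\frac{\kappa}{\kappa-2}\cdot\frac{\delta mb^2}{20}.$$
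So with probability at least $1-\delta/5$, the modes have two properties. Fewer than $m/2$ late times have $W_t>b$. Every set $\mathcal I$ of $m$ early times has $\sum_{s\in\mathcal I}W_s^2\le Cmb^2$. Condition on such modes.

If summands at distance at least $H$ are independent, the variance of their sum is at most $2H$ times the sum of their variances. Each of the at most $(2N)^m$ signed averages $z$ is therefore Gaussian with covariance at most $(CHb^2/m)I$. Gaussian concentration and a union bound give, with probability at least $1-\delta/5$,
$$\max_{z\in\mathcal Z_m}\|z\|\le Cb\sqrt{H/m}\,\big(\sqrt n+\sqrt{m\log N}\big)\le CHb\big(1+\sqrt{n/m}\big).\tag{11}$$

Now condition also on the early vectors, which are independent of the late ones because $H\le N$. Suppose that $m$ late times satisfy $|z^\top\tilde x_t|>yb\|z\|$. Then $m'=\lceil m/2\rceil$ of them have $W_t\le b$, and a signed sum of $z^\top\tilde x_t$ over these exceeds $m'yb\|z\|$.

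For a fixed choice of $z$, times and signs, this sum is centered Gaussian with variance at most $2Hm'b^2\|z\|^2$. The event thus has probability at most $\exp(-m'y^2/(4H))$. There are at most $(2N)^{2m}$ choices. Taking $y=CH$ excludes all of them with probability at least $1-\delta/5$. Together with (11), this proves the lemma. ∎

**Lemma 5** (Matrix Chernoff bound [16, Thm. 5.1.1]). *If $Z_i$ are independent $n\times n$ matrices with $0\preceq Z_i\preceq bI$, then $\mathbb E\|\sum_iZ_i\|\le2\|\sum_i\mathbb EZ_i\|+b\log n$.*

**Theorem 2.** *For every loop in $\mathcal S_\kappa(K)$, the answer is "stable" with probability at least $1-\delta$ in each of the following cases:*

1. *Algorithm 1(a) with $N\ge C(\sqrt n\log^3n)^{\kappa/(\kappa-2)}$;*
2. *Algorithm 1(b) with $N\ge C(\sqrt n\log^2n)^{4\kappa/(3\kappa-4)}$;*
3. *Algorithm 2 with a suitable constant $J$ and $N\ge Cn\log^2n$.*

*Proof.* In case 1, $m=1$ and $\theta\ge cN/\log N$. By Lemma 4, it suffices that $N^{1-2/\kappa}\ge C\sqrt n\log^3N$.

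In case 2, both $\theta$ and $m$ are of order $\sqrt N$. By Lemma 4, it suffices that $N^{1/2-1/\kappa}\ge C(1+\sqrt nN^{-1/4})\log^2N$. In both cases the stated bound on $N$ implies the required inequality.

In case 3, Markov's inequality gives $\sum_{t\le N}\|x_t\|^2\le CnN$ with probability at least $1-\delta/5$. Every retained state then has $\|x_t\|^2\le C2^Jn$, where $C$ does not depend on $J$. On the event of Lemma 3,
$$\hat\Gamma\preceq2I+2\sum_{t\le N}\tilde x_t\tilde x_t^\top\,\mathbf 1\{\|\tilde x_t\|^2\le C2^Jn\}.$$
Each summand has mean at most $VI$. Apply Lemma 5 to each residue class modulo $H$, and then Markov's inequality. With overall probability at least $1-\delta$,
$$\|\hat\Gamma\|\le C_1(N+2^Jn\log^2N),$$
where $C_1$ does not depend on $J$. Choose $J>1024R^2C_1$, and then $N$ with $N\ge2^Jn\log^2N$. ∎

**Remark 1.** Algorithm 1 uses neither $\kappa$ nor $K$. The proof of case 3 uses only the bound $\sum_k\mathbb E\|\Psi_k\|^2\le V$, so it needs no moment beyond the second.

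### C. Sample Complexity Lower Bound

We hide one unstable direction behind a stable subsystem that is amplified by the same bursts of drops. Two Gaussian lemmas are needed.

**Lemma 6** (Special case of [17, Thm. 3.1]). *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\mapsto Q_\alpha$ be a linear matrix-valued map on $\mathbb R^T$ with*
$$\|Q_\alpha\|_F^2=d\|\alpha\|^2,\qquad\|Q_\alpha\|^2\le\sum_th_t\alpha_t^2,\qquad\sum_th_t\le c_0d.$$
*If $g$ is standard Gaussian, then with probability at least $0.99$, all $\alpha$ satisfy $\frac d2\|\alpha\|^2\le\|Q_\alpha g\|^2\le\frac{3d}2\|\alpha\|^2$.*

Indeed, with probability $0.99$ the cited theorem bounds $\sup_{\|\alpha\|=1}|\|Q_\alpha g\|^2-d|$ by an absolute constant times $\omega(\omega+\sqrt d)$. Here $\omega$ is the sum of the radius and Talagrand's $\gamma_2$ functional of $\{Q_\alpha:\|\alpha\|=1\}$, both in the spectral norm. The estimate of $\gamma_2$ for ellipsoids [18, Sec. 2.5] gives $\omega=O((\sum_th_t)^{1/2})$.

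**Lemma 7.** *Let $P_0$ be the law of a $d\times T$ standard Gaussian matrix $Y$. To define $P_1$, draw $v$ uniformly from the unit sphere, keep $(I-vv^\top)Y$, and replace $Y^\top v$ by an independent $\mathcal N(0,I+\Delta)$ vector, where $I+\Delta\succ0$. If $d$ is large and $\|\Delta\|_F^2\le10^{-4}d$, then the total variation distance between $P_0$ and $P_1$ is at most $0.1$.*

*Proof.* After a rotation, $\Delta=\operatorname{diag}(\nu_i)$. Put $f=\sum_i\nu_i^2$. Given $v$, the columns are independent with laws $\mathcal N(0,I+\nu_ivv^\top)$. If $\nu_i\ge0$, write the column as $g_i+\sqrt{\nu_i}\,\zeta_iv$, with $g_i$ and $\zeta_i$ standard Gaussian.

Condition on the event $\sum_{\nu_i\ge0}\nu_i^2\zeta_i^4\le60f$, and call the resulting law $P_1'$. By Markov's inequality, $P_1'$ is within $0.05$ of $P_1$. The signs of the $\zeta_i$ remain independent and uniform.

Take two independent draws $(v,\zeta)$ and $(v',\zeta')$, and let $s=v^\top v'$. Integrating the product of their likelihood ratios under $P_0$ gives
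$$1+\chi^2(P_1'\|P_0)=\mathbb E\Big[\exp\Big(s\sum_{\nu_i\ge0}\nu_i\zeta_i\zeta_i'\Big)\prod_{\nu_i<0}(1-s^2\nu_i^2)^{-1/2}\Big].$$
Average over the signs, and use $\cosh y\le e^{y^2/2}$ and Cauchy–Schwarz. The exponential then contributes at most $e^{30fs^2}\le(1-s^2)^{-30f}$. For $-1<\nu_i<0$, we have $1-s^2\nu_i^2\ge(1-s^2)^{\nu_i^2}$. So the right side is at most $\mathbb E(1-s^2)^{-31f}$.

The density of $s$ is proportional to $(1-s^2)^{(d-3)/2}$, and $\int_{-1}^1(1-s^2)^b\,ds\sim\sqrt{\pi/b}$ as $b\to\infty$. The expectation is therefore at most $(1-0.0062)^{-1/2}+o(1)<1.01$. Hence $P_1'$ is within $0.05$ of $P_0$. ∎

**Theorem 3.** *Fix $q\in(0,1)$ and put $p=1-q$, $r=p^{-1/2}$, $a=p^{-1/\kappa}$. Assume that*
$$R\ge r+3,\qquad K\ge\frac{4a}{a-1},\qquad(1+3L)p^{L/2}\le\frac12.$$
*Consider only reset loops with reception rate $q$, and let the test know $q$ and observe the drops. If the test is valid on those in $\mathcal U_L$ and accepts those in $\mathcal S_\kappa(K)$ with probability at least $1-\delta$, then*
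$$T\ge c\begin{cases}n,&2<\kappa<4,\\ n/\log n,&\kappa=4,\\ n^{\kappa/(2\kappa-4)},&\kappa>4.\end{cases}\tag{12}$$

*Proof.* Suppose that (12) fails for a sufficiently small $c$.

*Step 1: two families of plants.* Let $d=\lfloor n/2\rfloor$. If $n$ is odd, pad the matrices below with zeros. Let $U$ be the cyclic shift on $\mathbb R^d$. Draw independently a $d\times d$ standard Gaussian matrix $G$ and a uniform unit vector $v$. Set
$$A=\begin{bmatrix}aU&0\\G/\sqrt d&\lambda vv^\top\end{bmatrix},\qquad\lambda\in\{0,r\}.$$
With probability $1-o(1)$, we have $\|G\|\le3\sqrt d$. On this event $\|A\|\le R$, and the two families behave as follows.

If $\lambda=0$, then $\|A^k\|\le4a^k$. So $W\le\frac{4a}{a-1}a^j$, where $j$ is the number of drops before the first reception. Since $\Pr(a^j>b)\le b^{-\kappa}$, the loop lies in $\mathcal S_\kappa(K)$.

If $\lambda=r$, then $\varrho=pr^2=1$ and $\|A^k\|\le(1+3k)r^k$. So $\mathbb E\|\Psi_L\|\le1/2$, and the loop lies in $\mathcal U_L$.

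The test therefore forces the two laws of the data, averaged over $G$ and $v$, to be at total variation distance at least $1/2-o(1)$. We show that the distance is at most $0.14$.

*Step 2: the drops.* Divide $\{1,\dots,T\}$ into runs, placing $t$ and $t+1$ in the same run when $\gamma_t=0$. A given time starts a run of length at least $h$ with probability at most $p^{h-1}$. With probability at least $0.99$, no run is longer than $h_*=\lceil\log(100T)/\log(1/p)\rceil$. Moreover,
$$\mathbb E\sum_{\text{runs of length }h\le h_*}(r/a)^{4h}\le\frac Tp\sum_{h=1}^{h_*}p^{-(1-4/\kappa)h}.$$
In the three cases of (12), the right side is at most $CT$, $CT\log(2T)$ and $CT^{2-4/\kappa}$, respectively. Similarly, $\mathbb E\sum_{\text{runs}}h^2\le CT$. Thus, with probability at least $0.97$,
$$\sum_{\text{runs}}h^2\le c_0d,\qquad\sum_{\text{runs}}(r/a)^{4h}\le c_1d,\tag{13}$$
where $c_1$ can be made arbitrarily small by decreasing $c$. Condition on such a drop sequence.

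*Step 3: the first block.* Write $x_t=(\xi_t,y_t)$ and $w_t=(w_t',w_t'')$. The process $\xi$ does not depend on $\lambda$, $G$ or $v$. Let $h_t$ be the length of the run containing $t$, and let $k_t$ be the number of predecessors of $t$ in that run. Then
$$\xi_t=\sum_{j=0}^{k_t}a^jU^jw'_{t-1-j}\sim\mathcal N(0,\sigma_t^2I),\qquad\sigma_t^2=\sum_{j=0}^{k_t}a^{2j}.$$
Write $\sum_t\alpha_t\xi_t/\sigma_t=Q_\alpha w'$. Since $\operatorname{tr}U^j=0$ for $0<|j|<d$, and $T<d$, we have $\|Q_\alpha\|_F^2=d\|\alpha\|^2$. Since different runs are independent,
$$\|Q_\alpha\|^2\le\sum_{\text{runs}}\Big(\sum_{t\in\text{run}}|\alpha_t|\Big)^2\le\sum_th_t\alpha_t^2.$$
By (13), Lemma 6 applies. Condition on a path $\xi$ for which its conclusion holds.

*Step 4: the second block.* We have
$$y_t=(1-\gamma_{t-1})\lambda vv^\top y_{t-1}+\varepsilon_t,\qquad\varepsilon_t=(1-\gamma_{t-1})\frac{G\xi_{t-1}}{\sqrt d}+w''_{t-1}.$$
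Because $G$ is averaged out, the rows of $[\varepsilon_1\cdots\varepsilon_T]$ are i.i.d. $\mathcal N(0,\Sigma)$, where
$$\alpha^\top\Sigma\alpha=\|\alpha\|^2+\frac1d\Big\|\sum_t\alpha_t(1-\gamma_{t-1})\xi_{t-1}\Big\|^2.$$
By Step 3, $C^{-1}D\preceq\Sigma\preceq CD$ with $D=\operatorname{diag}(a^{2k_t})$.

If $\lambda=0$, then $y=\varepsilon$. If $\lambda=r$, only the component along $v$ changes. It is multiplied by the matrix $M$ with entries $M_{ts}=r^{t-s}$ for $s\le t$ in the same run, and zero otherwise. After whitening by $\Sigma^{-1/2}$, the two laws are those of Lemma 7, with
$$I+\Delta=\tilde M\tilde M^\top,\qquad\tilde M=\Sigma^{-1/2}M\Sigma^{1/2}.$$

The matrix $D^{-1/2}MD^{1/2}$ is block diagonal with entries $(r/a)^{t-s}$. A block of size $h$ has Frobenius norm at most $C(r/a)^h$. Writing $\|\cdot\|_4$ for the Schatten 4-norm, we get
$$\|\Delta\|_F^2\le2T+2\|\tilde M\|_4^4\le2T+C\|D^{-1/2}MD^{1/2}\|_4^4\le C\sum_{\text{runs}}(r/a)^{4h}.$$
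By (13), this is at most $10^{-4}d$ when $c$ is small. Lemma 7 bounds the conditional distance by $0.1$. The events excluded in Steps 2 and 3 have total probability at most $0.04$, which gives the contradiction. ∎

**Remark 2.** Knowing the controller and the inputs does not help, since these loops arise from (2) with $F=I$ and the unknown matrix $B=-A$. The theorem concerns data from normal operation. It does not cover experiments that deliberately open the loop.

Combining Theorems 1 and 2 with Theorem 3 for $q=1/2$ gives the main result.

**Corollary 1.** *Fix $\kappa>2$, $\delta\in(0,1/4]$, $R\ge5$, $K\ge4/(1-2^{-1/\kappa})$ and $L\ge13$. Let*
$$\beta=\min\Big\{1,\frac{\kappa}{2\kappa-4}\Big\},\qquad\bar\beta=\min\Big\{1,\frac{2\kappa}{3\kappa-4}\Big\}.$$
*Then*
$$T^*(\mathcal U_L)=\tilde\Theta(n^\beta),\qquad\tilde\Omega(n^\beta)\le T^*(\mathcal U)\le\tilde O(n^{\bar\beta}).$$
*In particular, $T^*(\mathcal U)=O(n^b)$ for some $b<1$ if and only if $\kappa>4$.*

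## IV. Finite-Sample-Based Stabilizability Test for NCSs

We now test condition (3) for system (2), with $A$, $B$ and $q$ unknown. As in [1], the drops are observed. They indicate which two states to compare, so one inner product is enough. Neither $R$ nor $L$ is needed.

---
**Algorithm 3** Direct Stabilizability Test

**Require:** $x_1,\dots,x_{3N}$, $\gamma_0,\dots,\gamma_{3N-1}$, $\delta$

1. Find the largest $k$ such that both $(\gamma_1,\dots,\gamma_{N-1})$ and $(\gamma_{2N+1},\dots,\gamma_{3N-1})$ contain $k$ consecutive zeros. If $k=0$, return "undetermined".
2. Let the first such bursts in the two segments end at times $s-1$ and $t-1$.
3. With $\hat q$ the average of all the $\gamma_i$, compute
$$\hat\rho=\Big(\frac{16\,|x_s^\top x_t|}{\delta^2}\Big)^{1/(2k)},\qquad\bar p=1-\hat q+\sqrt{\frac{\log(2/\delta)}{6N}}.$$
4. Return "(3) holds" if $\bar p\,\hat\rho^2<1$. Otherwise return "undetermined".
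---

**Theorem 4.** *(a) Let $A$, $B$ and $q\in(0,1)$ be arbitrary, and let $u_t$ be any causal function of the states and drops. If (3) fails, Algorithm 3 returns "(3) holds" with probability at most $\delta$.*

*(b) Let $u_t=Fx_t$, with the closed loop in $\mathcal S_\kappa(K)$. If $N\ge Cn^{\kappa/(2\kappa-4)}$, Algorithm 3 returns "(3) holds" with probability at least $1-\delta$.*

*Proof.* Put $p=1-q$.

(a) Condition on a drop sequence with $k\ge1$. Let $e$ be a top left singular vector of $A^k$. No input acts during a burst. Hence, given the noise before time $s-k-1$, the state $x_s$ is Gaussian with covariance
$$\sum_{j=0}^kA^j(A^j)^\top\succeq\|A^k\|^2ee^\top.$$
The same holds for $x_t$ given the noise before time $t-k-1$, and that noise determines $x_s$.

A Gaussian variable lies within $\delta/4$ standard deviations of zero with probability at most $\delta/4$. So with probability at least $1-\delta/2$,
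$$|x_s^\top x_t|\ge\frac\delta4\|A^k\|\,|e^\top x_s|\ge\frac{\delta^2}{16}\|A^k\|^2\ge\frac{\delta^2}{16}\rho(A)^{2k}.$$
This means $\hat\rho\ge\rho(A)$. Hoeffding's inequality gives $\bar p\ge p$ with probability at least $1-\delta/2$. On both events, $\bar p\hat\rho^2\ge p\rho(A)^2\ge1$.

(b) Let $j$ be the largest integer with $p^{-j}\le\delta q(N-1)/10$. The mean waiting time for $j$ consecutive drops is $(p^{-j}-1)/q$. By Markov's inequality, $k\ge j\ge1$ with probability at least $1-\delta/5$.

With the same probability, $\bar p\le p+CN^{-1/2}<1$. Since $j\le C\log N$, these two events give $\bar p^k\le\bar p^j\le C/N$.

By (4), $\max_{i\le3N}W_i\le CN^{1/\kappa}$ with probability at least $1-\delta/5$. Given the drops, $\tilde x_s$ and $\tilde x_t$ are independent, so $\tilde x_s^\top\tilde x_t$ has second moment at most $nW_s^2W_t^2$. Chebyshev's inequality and Lemma 3, each with failure probability $\delta/5$, give $|x_s^\top x_t|\le C\sqrt nN^{2/\kappa}$. Therefore
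$$(\bar p\hat\rho^2)^k\le C\sqrt n\,N^{2/\kappa-1}<1.\qquad∎$$

The unstable plants in Theorem 3 violate (3), so that theorem applies to this problem as well.

**Corollary 2.** *Fix $q\in(0,1)$, $\kappa>4$, $\delta\in(0,1/4]$, and $K$ as in Theorem 3. Consider tests of (3) that have the guarantee of Theorem 4(a). The shortest closed-loop trajectory with which such a test accepts every loop (2) in $\mathcal S_\kappa(K)$ with reception rate $q$, with probability at least $1-\delta$, has length $\Theta(n^{\kappa/(2\kappa-4)})$. Algorithm 3 attains this order.*

## V. Example

Consider reset loops with $\|A^k\|\le4(1.2)^k$ for all $k$. The growth rate $1.2$ is that of the example in [1]. These loops are all mean-square stable when $q>1-1.2^{-2}\approx0.306$. They then lie in $\mathcal S_\kappa(24)$ with $\kappa=-\log(1-q)/\log1.2$, and they include the stable loops used in Theorem 3. The optimal exponent of $n$ is as follows.

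| $q$ | 0.40 | 0.60 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| $\kappa$ | 2.80 | 5.03 | 7.60 | 12.63 | 25.26 |
| $\beta$ | 1 | 0.83 | 0.68 | 0.59 | 0.54 |

The channel thus has a second critical reception rate, $1-1.2^{-4}\approx0.518$. Between the two rates the loops are stable, but certifying this takes order $n$ samples in the worst case. Above the second rate the exponent falls, and it tends to $1/2$ as $q\to1$.

## VI. Conclusion

For loops with bounded i.i.d. modes and isotropic Gaussian noise of known level, mean-square stability can be certified from states alone. Polynomially fewer samples than states suffice in the worst case exactly when the tail index of the gain exceeds four. We found the optimal exponent under the time-scale condition (5), and for the stabilizability condition (3) with observed drops.

Two questions remain for $\kappa>4$ when no time scale is known. The first is where the optimal exponent lies between $\kappa/(2\kappa-4)$ and $2\kappa/(3\kappa-4)$. The second is whether a polynomial-time test can then use polynomially fewer than $n$ samples.
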